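# A Sharp Probabilistic Estimate for the Radius of Error Bounds of Smooth Conic Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hu and He bounded the radius of error bounds of a conic inequality with a dually compact ordering cone by a dual constant, which may vanish. We estimate a radius that is valid at all solutions simultaneously when the right-hand side carries Gaussian noise. Let $F$ be a $C^k$ map, $k\ge2$, from $[0,1]^n$ into a separable Banach space. Suppose that its derivatives of order $k$ are bounded by one, and that those of orders $1,\dots,k-1$ lie in the Cameron–Martin unit ball of the noise. At noise level $\sigma\le1$, the radius of $F(x)\le_K b$ under Lipschitz perturbations is at most $\varepsilon$ with probability $O\big((\varepsilon/\sigma)(\sigma^{-n}+\varepsilon^{-n/k})\big)$. The cone enters only through two numbers that express its dual compactness. It need not be polyhedral or semialgebraic, and $F$ need not be convex. For $k>n\ge2$ the estimate is optimal in both $\varepsilon$ and $\sigma$.

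**Key words:** *error bound, conic inequality, dually compact cone, quantitative Sard theorem, difference of convex functions*

**Mathematics Subject Classification:** *49J53, 90C31, 14P10, 58K05*

## 1 Introduction

An error bound estimates the distance from a point to the solution set of a system by the amount by which the point violates the constraints. The subject began with Hoffman [10]. Since data are rarely exact, one wants error bounds that persist under perturbation. Luo and Tseng [14] studied this for linear systems. Kruger, López and Théra [13] computed the radius of error bounds of a convex function, and Zheng and Ng [23] treated conic inequalities whose ordering cone has interior points.

Let $Y$ be a Banach space ordered by a closed convex cone $K\ne Y$. Let $K^+$ be the dual cone and $\mathcal I_{K^+}:=\{y^*\in K^+\mid\|y^*\|=1\}$. The cone $K$ is *dually compact* [22] if there is a compact set $E\subset Y$ with $\|y^*\|\le\max_{e\in E}\langle y^*,e\rangle$ for all $y^*\in K^+$. Cones in finite dimensional spaces and cones with interior points have this property. For a map $F$ into $Y$ and $b\in Y$, let $S(F,b)$ be the solution set of

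$$F(x)\le_K b. \tag{CIE}$$

The modulus of the error bound at a solution $\bar x$ is

$$\mathrm{Er}(F,b,\bar x):=\liminf_{x\to\bar x,\ x\notin S(F,b)}\frac{d(F(x)-b,-K)}{d(x,S(F,b))}.$$

Hu and He proved the following result [11, Theorem 3.3]. We refer to their paper for the terminology. For a $C^1$ map, the subdifferential in it is $\partial_KF(\bar x)=\{F'(\bar x)^*y^*\mid y^*\in\mathcal I_{K^+}\}$.

**Theorem 1.1.** *Let $X,Y$ be Asplund spaces and let $K$ be dually compact. Let $F$ and $G=F+H$ have closed epigraphs and be $w$-quasi-subsmooth at $\bar x$, and put $D:=d(0,\mathrm{bd}\,\partial_KF(\bar x))$. If $\kappa>0$ and the calmness modulus of $H$ at $\bar x$ is less than $D-\kappa M_0$, then $\mathrm{Er}(G,G(\bar x),\bar x)\ge\kappa$. Here $M_0$ depends only on $K$.*

The constant $D$ may be zero, and it refers to a solution that is usually unknown. We ask how large the radius is for inexact data, at all solutions at once.

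Let $Q:=[0,1]^n$ and $F:Q\to Y$. For $H:Q\to Y$, let $\|H\|_Q$ be the larger of $\sup_Q\|H\|$ and the Lipschitz constant of $H$. We define the *radius of error bounds* $\mathcal R(b)$ as the supremum of all $r\ge0$ for which there is $\kappa>0$ such that

$$\kappa\, d\big(x,S(F+H,b)\cup\mathrm{bd}\,Q\big)\le d(F(x)+H(x)-b,-K)\quad\text{whenever } x\in Q,\ \|H\|_Q\le r, \tag{1.1}$$

with $\sup\emptyset:=0$. The set $\mathrm{bd}\,Q$ appears because nothing is known outside $Q$. Inequality (1.1) gives $\mathrm{Er}(F+H,b,\bar x)\ge\kappa$ at every solution $\bar x\in\mathrm{int}\,Q$.

Let $Y$ be separable and let $W$ be a centered Gaussian vector in $Y$ with Cameron–Martin space $(\mathcal H,|\cdot|_{\mathcal H})$. We make two assumptions.

**(H1)** There are $e_1,\dots,e_q\in\mathcal H$ with $|e_i|_{\mathcal H}\le M$ and $\|y^*\|\le\max_i\langle y^*,e_i\rangle$ for all $y^*\in K^+$.

**(H2)** $F$ is of class $C^k$, $k\ge2$. On $Q$ one has $|\partial^\alpha F|_{\mathcal H}\le1$ for $1\le|\alpha|<k$ and $\|\partial^\alpha F\|\le\Lambda$ for $|\alpha|=k$.

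If $\mathcal H$ is dense in $Y$, then (H1) holds for some $q,M$ exactly when $K$ is dually compact: take a finite $\frac12$-net for $E$ in $\mathcal H$ and double it. For standard Gaussian noise in $Y=\mathbb R^m$ we have $\mathcal H=Y$, so (H1) holds for every cone and (H2) is a normalization of a $C^k$ map.

Our main result (Theorem 3.9) states that under (H1) and (H2), for all $b_0\in Y$, $0<\sigma\le1$ and $\varepsilon>0$,

$$\mathbb P\{\mathcal R(b_0+\sigma W)\le\varepsilon\}\le C(n,k)\,qM\,\frac{\varepsilon}{\sigma}\Big(\sigma^{-n}+(\Lambda/\varepsilon)^{n/k}\Big). \tag{1.2}$$

For $k>n\ge2$ and $\Lambda=1$, neither term can be improved (Theorem 3.11).

The closest earlier work is Yomdin's quantitative Sard theorem for equations [20], which gives (1.2) when $Y=\mathbb R$. Sard theorems for constraint systems were obtained by Spingarn and Rockafellar [18] for finitely many smooth constraints, by Ioffe [12] for tame mappings, and by Barbet, Dambrine, Daniilidis and Rifford [2] for smoothly indexed semi-infinite systems. Bolte, Hochart and Pauwels [5] bounded the number of singular diagonal perturbations of a polynomial system by a quantity exponential in the number of constraints. These arguments use a stratification or a smooth parametrization of the constraints, whereas (1.2) does not depend on the facial structure of $K$. Probabilistic condition estimates such as [1, 6] concern linear systems in which the whole matrix is random.

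As in [20], we approximate $F$ by polynomials on small cubes. The resulting problem is not semialgebraic, because $K$ is arbitrary. We therefore make the polynomial part convex. We prove that a bounded semialgebraic function with bounded gradient on a bounded set is piecewise a difference of convex Lipschitz functions (Theorem 3.5). We apply this to the critical values of a polynomial, regarded as functions of its coefficients. The cone can then be absorbed into one of the two convex parts, and an estimate for caps of convex bodies finishes the proof.

## 2 Preliminaries

We write $|\cdot|$ for Euclidean norms, $\mathbb B$ for the closed Euclidean unit ball and $\mathrm{vol}$ for outer Lebesgue measure. For a compact convex set $A\subset\mathbb R^N$, $u\neq0$ and $\eta\ge0$, we use the cap

$$A(u,\eta):=\{a\in A\mid\langle u,a\rangle\ge\max\nolimits_{a'\in A}\langle u,a'\rangle-\eta\}.$$

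We use standard facts of semialgebraic geometry [3]. A semialgebraic set has finitely many components, and it is nowhere dense if its interior is empty. A semialgebraic function satisfies a nontrivial polynomial equation and is $C^1$ outside a nowhere dense semialgebraic set. A semialgebraic set with finite fibers over $\mathbb R^d$ is a finite union of graphs of semialgebraic maps.

We also use Bloch's theorem: the image of a holomorphic function $g$ on $\{|z|<\rho\}$ contains a disc of radius $c\rho|g'(0)|$, where $c>0$ is absolute. The next lemma is the Abhyankar–Jung theorem in its complex analytic form (see [17]).

**Lemma 2.1.** *Let $P$ be a monic polynomial over the ring $\mathbb C\{z_1,\dots,z_d\}$ of convergent power series. Suppose that its discriminant is a unit times a monomial in $z_1,\dots,z_l$. Then, for some $p\in\mathbb N$, all roots of $P$ lie in $\mathbb C\{z_1^{1/p},\dots,z_l^{1/p},z_{l+1},\dots,z_d\}$.*

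**Lemma 2.2.** *If $v_1,\dots,v_N$ lie in the unit ball of $\mathcal H$, then $W$ has the same law as $W'+\sum_ja_jv_j$, where $a\sim\mathcal N(0,N^{-1}I_N)$ and $W'$ is independent of $a$.*

*Proof.* Let $V\subset\mathcal H$ be the span of the $v_j$. Then $W$ is the sum of a standard Gaussian vector in $V$ and an independent vector [4]. The covariance of $\sum_j a_jv_j$ in $V$ has trace at most one, so it is dominated by the identity. □

Let $F:Q\to Y$ be $C^1$. We call $b$ *$(\theta,\varepsilon)$-critical* if there are $x\in Q$ and $y^*\in\mathcal I_{K^+}$ with

$$d(F(x)-b,-K)<\theta,\qquad\langle y^*,b-F(x)\rangle<\theta,\qquad|F'(x)^*y^*|<\varepsilon. \tag{2.1}$$

Such $b$ form an open set. Let $\Sigma$ be the set of *critical values*, that is, of those $b$ for which all three left-hand sides vanish for some $x\in\mathrm{int}\,Q$ and $y^*\in\mathcal I_{K^+}$. A change of $b$ can be absorbed into $H$, so $\mathcal R(b')\ge\mathcal R(b)-\|b-b'\|$. In particular $\mathcal R$ is measurable. The following lemma uses a standard variational argument.

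**Lemma 2.3.** *The following statements hold.*

(i) *If $\mathcal R(b)<\varepsilon$, then $b$ is $(\varepsilon,\varepsilon)$-critical.*

(ii) *If $\mathrm{Er}(F,b,\bar x)<\varepsilon$ at a solution $\bar x\in\mathrm{int}\,Q$, then $b$ is $(\theta,\varepsilon)$-critical for every $\theta>0$.*

(iii) $\mathcal R(b)\le d(b,\Sigma)$.

*Proof.* Put $\phi:=d(\cdot,-K)$ and $G:=F+H$, where $\|H\|_Q\le r$. Suppose that (1.1) fails at $x$ for some $\kappa>0$, and let $\varrho:=\phi(G(x)-b)$. Then $\varrho<\kappa$.

Let $u$ minimize $\phi(G(\cdot)-b)+\kappa|\cdot-x|$ on $Q$. Then $\phi(G(u)-b)\le\varrho$ and $\kappa|u-x|\le\varrho$, so $u\notin S(G,b)\cup\mathrm{bd}\,Q$. Linearizing $F$ at $u$, we see that $h=0$ minimizes the convex function

$$h\mapsto\phi(G(u)-b+F'(u)h)+(\kappa+r)|h|.$$

Hence some $y^*\in\partial\phi(G(u)-b)$ satisfies $|F'(u)^*y^*|\le\kappa+r$. Since $\phi(G(u)-b)>0$, we have $y^*\in\mathcal I_{K^+}$ and $\langle y^*,G(u)-b\rangle>0$. Thus $b$ is $(\theta,\varepsilon)$-critical whenever $\theta>\varrho+r$ and $\varepsilon>\kappa+r$.

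For (i), choose $\mathcal R(b)<r<r+\kappa<\varepsilon$. For (ii), take $r=0$, $\mathrm{Er}(F,b,\bar x)<\kappa<\varepsilon$, and suitable points $x$ tending to $\bar x$.

For (iii), let $b'\in\Sigma$ with corresponding $\bar x$ and $y^*$, and let $r>\|b-b'\|$. Choose $v$ with $\langle y^*,v\rangle=1$ and put $H(x):=b-b'+(\mu|x-\bar x|+\tau)v$. For small $\mu,\tau>0$ we have $\|H\|_Q\le r$ and

$$\langle y^*,F(x)+H(x)-b\rangle=\tau+\mu|x-\bar x|+o(|x-\bar x|).$$

So a neighborhood of $\bar x$ that does not depend on $\tau$ contains no solution. The residual at $\bar x$ is at most $\tau\|v\|$. Letting $\tau\downarrow0$ shows that no $\kappa>0$ satisfies (1.1). □

## 3 Main Results

We begin with the result on semialgebraic functions. For a $C^1$ function $f$ on an open set $U\subset\mathbb R^d$, put

$$[f](y,z):=f(z)-f(y)-\langle\nabla f(y),z-y\rangle.$$

We say that $f$ is *controlled on $U$* if $f$ and $\nabla f$ are bounded and there is a $C^1$ function $\Omega$ on $U$ with bounded gradient such that $|[f]|\le[\Omega]$ on $U\times U$. The set $U$ need not be convex.

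To avoid repeated subdivisions, we fix an ultrafilter $\mathcal U$ in the Boolean algebra of semialgebraic subsets of $\mathbb R^d$. We assume that it contains a bounded set and that all its members have interior points. It then has a basis of connected open sets. A *germ* is a function on a member of $\mathcal U$, and properties of germs are required to hold on some member. Every real semialgebraic germ has a limit in $[-\infty,\infty]$ along $\mathcal U$. The complex valued semialgebraic germs form a field, which is algebraic over $\mathbb R(y)$.

Let $\mathcal C$ be the vector space of controlled germs. For a positive $r\in\mathcal C$, let $\mathcal C_r$ be the space of bounded germs $g$ with $rg\in\mathcal C$. The first lemma is a form of the composition rule of Hartman [9] and of Veselý and Zajíček [19].

**Lemma 3.1.** *Let $g=(g_1,\dots,g_l)$ with $g_j\in\mathcal C_r$. Let $h$ be a convex $C^1$ function on an open convex set containing the values of $g$, and suppose that $h(g)$ and $\nabla h(g)$ are bounded. Then $h(g)\in\mathcal C_r$. Consequently, $\mathcal C_r$ is an algebra, and it contains $G(g)$ whenever $g$ has a limit and $G$ is real analytic at that limit.*

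*Proof.* Put $f:=rh(g)$, $a_0:=h(g)-\langle\nabla h(g),g\rangle$ and $a_j:=\partial_jh(g)$. Then $\nabla f=a_0\nabla r+\sum_ja_j\nabla(rg_j)$ is bounded, and

$$[f](y,z)=r(z)\,[h](g(y),g(z))+a_0(y)[r](y,z)+\sum\nolimits_ja_j(y)[rg_j](y,z).$$

The first term is nonnegative. Hence $[f]\ge-[\Omega]$, where $\Omega$ is a positive combination of controls of $r$ and the $rg_j$. It follows that $|[f]|\le[f+2\Omega]$. For the last assertion, add and subtract a large multiple of $|\cdot|^2$. □

A *chart* is a semialgebraic $C^1$ diffeomorphism $t=(t_1,\dots,t_d)$ from an open member of $\mathcal U$ onto a bounded open subset of $(0,\infty)^d$. A *monomial* is a germ $t^\alpha$ with $\alpha\in\mathbb Q^d$.

Let $\mathcal A_i$ be the ring of germs $G(m_1,\dots,m_l)$, where the $m_j$ are bounded monomials in $t_1,\dots,t_i$ and $G$ is complex valued and analytic at their limit. Put $\mathcal A:=\mathcal A_d$. The operators $t_j\,\partial/\partial t_j$ preserve each $\mathcal A_i$. A germ is *prepared* if it is zero or is a monomial times an element of $\mathcal A$ with nonzero limit. Bounded prepared germs belong to $\mathcal A$.

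The next lemma is essentially due to Zariski [21].

**Lemma 3.2.** *Given finitely many bounded monomials in $t_1,\dots,t_i$, there are bounded monomials $u_1,\dots,u_i$ in these variables, with linearly independent exponents, such that each given monomial equals $u^\beta$, where $\beta\in\mathbb Z^i$ and $\beta_j\ge0$ whenever $u_j\to0$.*

*Proof.* The exponents of monomials with a finite positive limit form a subspace $V_0\subset\mathbb Q^i$. Order $V:=\mathbb Q^i/V_0$ totally by calling $\alpha$ positive if $t^\alpha\to0$. By Gordan's alternative, every finite set of positive elements admits a linear functional that is positive on it.

Let $P$ be a finite set of positive elements which spans $V$ and contains the nonzero classes of the given exponents. Triangulate the dual cone of $P$ into full dimensional rational simplicial cones $T_l$. The dual of each $T_l$ contains $P$ and is generated by a basis of $V$. Suppose that each of these bases had a negative element $\gamma_l$. A functional positive on $P$ and on all $-\gamma_l$ would then belong to the dual cone of $P$ but to no $T_l$, which is impossible. So one of the bases is positive. Lift it to $\mathbb Q^i$, add a basis of $V_0$, and divide by a common denominator. □

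Thus finitely many elements of $\mathcal A_i$ can always be written as functions of $u$ that are analytic at $u^0:=\lim u$. An identity between such germs holds on nonempty open sets arbitrarily near $u^0$. It is therefore an identity of power series.

**Lemma 3.3.** *Let $t$ be a chart with $t_1,\dots,t_d\in\mathcal C$. If a real germ $f$ and all $\partial f/\partial t_j$ belong to $\mathcal A$, then $f\in\mathcal C$.*

*Proof.* Renumber so that $t_1\ge\dots\ge t_d$, and put $t_0:=1$.

*Step 1. We have $f=\mathrm{const}+\sum_it_ih_i$ with $h_i\in\mathcal A_i$.*

Suppose that $f$ and $g:=\partial f/\partial t_i$ lie in $\mathcal A_i$. We claim that

$$f=f_0+t_ih,\qquad f_0\in\mathcal A_{i-1},\quad h\in\mathcal A_i,\quad\text{and } h=0\text{ if }g=0. \tag{3.1}$$

By Lemma 3.2, write $f$, $g$ and $t_i$ as analytic functions of $u$. Let $c_j$ be the exponent of $t_i$ in $u_j$. Then

$$\sum\nolimits_jc_ju_j\,\partial f/\partial u_j=t_ig. \tag{3.2}$$

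First suppose that $c_j\ne0$ and $u_j^0\ne0$ for some $j$. Multiplying $t_i$ by $\lambda$ replaces $u$ by $\lambda\cdot u:=(\lambda^{c_l}u_l)_l$. Put $\rho:=(u_j^0/u_j)^{1/c_j}$, which tends to $1$. The components of $\rho\cdot u$ are constant multiples of bounded monomials free of $t_i$. Hence (3.1) holds with

$$f_0:=f(\rho\cdot u),\qquad h:=\int_\rho^1g(\lambda\cdot u)\,d\lambda.$$

Otherwise, each term $(u-u^0)^\beta$ of the Taylor series of $f$ is an eigenfunction of the operator in (3.2), with eigenvalue $\sum_jc_j\beta_j$. Let $f_0$ be the sum of the terms with eigenvalue zero. The germ $t_i$ is a unit times a monomial in those $u_j$ that tend to zero. So (3.2) shows that $f-f_0$ is divisible by $t_i$, and that it vanishes if $g=0$. The exponents with eigenvalue zero form a finitely generated semigroup. Therefore $f_0$ is a convergent power series in finitely many germs $(u-u^0)^\beta\in\mathcal A_{i-1}$ that tend to zero. This proves (3.1).

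In particular, an element of $\mathcal A_i$ with zero $t_i$-derivative lies in $\mathcal A_{i-1}$. If all derivatives of $f$ lie in $\mathcal A_i$, this applies, for $j<i$, to

$$\frac{\partial f_0}{\partial t_j}=\frac{\partial f}{\partial t_j}-\frac{t_i}{t_j}\cdot t_j\frac{\partial h}{\partial t_j}.$$

So $f_0$ and all its derivatives lie in $\mathcal A_{i-1}$. Descending induction on $i$ completes Step 1. Taking real parts, we may assume that the $h_i$ are real.

*Step 2. Every bounded monomial $m$ in $t_1,\dots,t_i$ belongs to $\mathcal C_{t_i}$.*

This is trivial for $i=0$. For $i\ge1$, put $r:=t_{i-1}$ and $\tau:=t_i/r\in\mathcal C_r$. Write $m=\tau^aw$, where $w$ is a monomial in $t_1,\dots,t_{i-1}$. We must show that $\tau^{1+a}w\in\mathcal C_r$. By induction, every bounded power of $w$ lies in $\mathcal C_r$. If $w$ is unbounded, then $a>0$. There are three cases, and we use Lemma 3.1 in each.

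* Suppose that $w$ is unbounded or $a\le-1$. Then $s:=w^{-1/a}\in\mathcal C_r$, and $\tau^{1+a}w=\tau^{1+a}s^{-a}$ is a convex function of $(\tau,s)\in(0,\infty)^2$. Its partial derivatives $(1+a)m$ and $-am^{(1+a)/a}$ are bounded.
* Suppose that $w$ is bounded and $a\ge0$. Then $w$ and $\tau^{1+a}$ lie in the algebra $\mathcal C_r$.
* Suppose that $-1<a<0$. Then $s:=w^{1/2}\in\mathcal C_r$. Put $h(\tau,s):=(L-\tau^{1+a})s^2$. We have $h_{\tau\tau}>0$ and
$$h_{ss}-\frac{h_{\tau s}^2}{h_{\tau\tau}}=2L-\Big(2+\frac{4(1+a)}{|a|}\Big)\tau^{1+a}.$$
For large $L$, the function $h$ is therefore convex on a half-strip $(0,\tau_0)\times(0,\infty)$ containing the values of $(\tau,s)$. At these values $h$ and $\nabla h$ are bounded, because $h_\tau=-(1+a)m$. Hence $\tau^{1+a}w=Ls^2-h\in\mathcal C_r$.

By Step 2 and Lemma 3.1, $h_i\in\mathcal C_{t_i}$ for all $i$. Step 1 now gives $f\in\mathcal C$. □

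The next proof combines Jung's method with Mostowski's regular projections [15], in the spirit of Parusiński's preparation theorem [16].

**Lemma 3.4.** *The following statements hold.*

(i) *For any finite set of complex valued semialgebraic germs there is a chart $t$ in which these germs are prepared, all $t_i$ belong to $\mathcal C$, and all $y_j$ and $\partial y_j/\partial t_i$ belong to $\mathcal A$.*

(ii) *Every bounded real semialgebraic germ $\psi$ with bounded gradient belongs to $\mathcal C$.*

*Proof.* In each dimension, (i) implies (ii). Indeed, prepare $\psi$ and all $\partial\psi/\partial y_j$. Then $\psi$ and all $\partial\psi/\partial t_i$ lie in $\mathcal A$, and Lemma 3.3 applies. Both statements are trivial for $d=0$. We assume them in dimension $d-1$ and prove (i).

For each given nonzero germ $f$ there is a nonzero $a\in\mathbb R[y]$ such that $af$ is a root of a monic polynomial $P$ over $\mathbb R[y]$ with nonzero discriminant and nonzero constant term. Choose a squarefree $s\in\mathbb R[y]$, of degree $\ell\ge1$, such that all these polynomials $a$, discriminants and constant terms divide a power of $s$.

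*Step 1. Choice of a direction.* Let $s_\ell$ be the leading form of $s$, and let

$$\Delta(y,w):=s_\ell(w)\,\mathrm{disc}_\lambda\, s(y+\lambda w).$$

This is a nonzero polynomial. Normalize the coefficient vector of $\Delta(y,\cdot)$ to have length one, and let $\Delta_0\neq0$ be its limit along $\mathcal U$. Choose a real vector $v$ and a closed complex ball $B$ centered at $v$ on which $\Delta_0$ has no zero. For all $y$ in some member of $\mathcal U$, we have $s(y)\ne0$, and $\Delta(y,\cdot)$ has no zero on $B$. For such $y$, the roots $\lambda(w)$ of $s(y+\lambda w)=0$ are distinct, nonzero and holomorphic on $B$.

On a complex line through $v$, each root is constant or takes every value at most $\ell$ times. Indeed, if it takes a value $c$ more often, then $s(y+cw)$ vanishes on the whole line, and the root is identically $c$ there because the roots are distinct. Hence, on such a line, the image of $\log\lambda$ contains no disc of radius $\pi(\ell+1)$. By Bloch's theorem, $\nabla\log\lambda(v)$ is bounded independently of $y$. Implicit differentiation gives

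$$\nabla\log\lambda(v)=-\frac{\nabla s(z)}{\partial_vs(z)},\qquad z=y+\lambda(v)v.$$

Make a linear change of coordinates so that $v$ is the last basis vector, and write $y=(y',y_d)$. Then $s=\mathrm{const}\cdot\prod_l(y_d-\xi_l(y'))$. The roots $\xi_l$ are bounded semialgebraic germs for the projected ultrafilter on $\mathbb R^{d-1}$, and we have just shown that their gradients are bounded.

*Step 2. Preparation of $s$.* Let $\xi_1$ be a root nearest to $y_d$ along $\mathcal U$, and put $\vartheta:=\mathrm{Re}\,\xi_1$. By (ii) in dimension $d-1$, $\vartheta$ is controlled. By (i) in dimension $d-1$, choose a chart $t'$ that prepares $\vartheta$, all $\partial\vartheta/\partial y_j$ and all $\vartheta-\xi_l$.

Put $t_d:=\pm(y_d-\vartheta)$, with the sign that makes it positive. Then $t=(t',t_d)$ is a chart with components in $\mathcal C$. Since $y_d=\vartheta\pm t_d$, the chain rule shows that all $y_j$ and $\partial y_j/\partial t_i$ lie in $\mathcal A$. By the choice of $\xi_1$,

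$$t_d\le|y_d-\xi_l|,\qquad|\vartheta-\xi_l|\le2|y_d-\xi_l|. \tag{3.3}$$

Both terms of $y_d-\xi_l=\pm t_d+(\vartheta-\xi_l)$ are prepared. Divide this sum by the larger of their monomials, or by $t_d$ if the second term is zero. The quotient lies in $\mathcal A$, and its limit is nonzero by (3.3). Hence each factor $y_d-\xi_l$ is prepared, and so is $s$.

*Step 3. Preparation of the given germs.* By Lemma 3.2, choose $u$ so that $y$ is analytic in $u$ and $s$ is a unit times a monomial in those $u_j$ that tend to zero. By unique factorization, every divisor of a power of $s$ has the same form. This applies to $a$ and to the discriminant and constant term of $P$.

By Lemma 2.1, the roots of $P$ become analytic after these $u_j$ are replaced by $u_j^{1/p}$. The roots divide the constant term, so they are prepared. They are distinct for positive $u$ near $u^0$. Thus $af$ equals one of them on a connected member of $\mathcal U$ on which $f$ is continuous. It follows that $f$ is prepared. □

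**Theorem 3.5.** *Let $V\subset\mathbb R^d$ be bounded, open and semialgebraic. Let $\psi:V\to\mathbb R$ be a bounded semialgebraic $C^1$ function with bounded gradient. Then there are finitely many open semialgebraic sets $V_j\subset V$, whose union is dense in $V$, and convex Lipschitz functions $f_j,g_j$ on $\mathbb R^d$ such that*

$$\psi(y)=f_j(y)-g_j(y),\qquad\nabla\psi(y)\in\partial f_j(y)-\partial g_j(y)\qquad\forall y\in V_j.$$

*Proof.* Consider the open semialgebraic subsets of $V$ on which $\psi$ is controlled, together with all semialgebraic sets with empty interior. If no finite number of them covered $V$, some ultrafilter would contain $V$ and none of them. This contradicts Lemma 3.4 (ii). So finitely many sets $V_j$ of the first kind have dense union.

Let $\Omega$ be a control of $\psi$ on $V_j$. Then $[\Omega]\ge0$ and $[\psi+\Omega]\ge0$ on $V_j\times V_j$. The function

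$$g_j(z):=\sup_{y\in V_j}\{\Omega(y)+\langle\nabla\Omega(y),z-y\rangle\}$$

is convex and Lipschitz. On $V_j$ it equals $\Omega$ and has the subgradient $\nabla\Omega$. Define $f_j$ in the same way from $\psi+\Omega$. □

From now on, $C$ and $c$ denote positive constants depending only on $n$ and $k$. Let $N:=\binom{n+k}{k}$ and $\nu(\xi):=(\xi^\alpha)_{|\alpha|\le k}\in\mathbb R^N$. We identify $p\in\mathbb R^N$ with the polynomial $p(\xi)=\langle p,\nu(\xi)\rangle$.

**Lemma 3.6.** *There are finitely many pairs $(A_j,B_j)$ of compact convex subsets of $\mathbb R^N$, depending only on $n$ and $k$, with the following property. If $\xi\in Q$, $p\ne0$ and $\nabla p(\xi)=0$, then*

$$\nu(\xi)\in A_j(p,0)-B_j(p,0)\quad\text{for some } j. \tag{3.4}$$

*Proof.* Property (3.4) is preserved under limits with $p\ne0$ and under positive scaling of $p$. Replacing $p$ by $-p$ amounts to replacing $(A_j,B_j)$ by $(-B_j,-A_j)$. Treating each coordinate in turn, we may therefore assume that $p=(y,1)$ with $y\in[-1,1]^{N-1}$.

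Let $Z$ be the set of $(\xi,y)\in(-1,2)^n\times(-2,2)^{N-1}$ such that $\xi$ is a nondegenerate critical point of $(y,1)$. Every pair under consideration is a limit of points of $Z$: add a small multiple of $|\cdot-\xi|^2$ to $p$ and rescale. The projection of $Z$ to the $y$-space is a local diffeomorphism with finite fibers. We may thus discard any nowhere dense set of $y$, and it suffices to treat the graph of one semialgebraic $C^1$ branch $\xi(y)$ on an open set.

The critical value $\psi(y):=\langle(y,1),\nu(\xi(y))\rangle$ satisfies

$$\nu(\xi(y))=\big(\nabla\psi(y),\ \psi(y)-\langle y,\nabla\psi(y)\rangle\big). \tag{3.5}$$

Hence Theorem 3.5 applies to $\psi$. For a convex Lipschitz function $f$, let $A_f$ be the closed convex hull of the points $(z,f(y)-\langle y,z\rangle)$ with $y\in[-2,2]^{N-1}$ and $z\in\partial f(y)$. By the subgradient inequality, such a point belongs to $A_f((y,1),0)$. By (3.5), the pair $(A_{f_j},A_{g_j})$ satisfies (3.4) on $V_j$. □

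The next lemma adapts the cap covering argument of Ewald, Larman and Rogers [7].

**Lemma 3.7.** *If $A,B\subset R\mathbb B\subset\mathbb R^N$ are compact and convex and $\eta>0$, then*

$$\mathrm{vol}\bigcup_{|u|=1}\big(A(u,\eta)-B(u,\eta)\big)\le CR^{N-1}\eta.$$

*Proof.* Put $S:=A+B+R\mathbb B$ and $S_u:=S(u,2\eta)$. By John's theorem there are points $c_u$ and centered ellipsoids $E_u$ with $c_u+E_u\subset S_u\subset c_u+NE_u$. Choose a maximal set $\mathcal V$ of unit vectors $v$ for which the sets $c_v+\frac12E_v$ are pairwise disjoint. These sets lie in $S$, within distance $2\eta$ of its boundary. Hence

$$\sum\nolimits_{v\in\mathcal V}\mathrm{vol}\,E_v\le CR^{N-1}\eta. \tag{3.6}$$

Given $u$, there are $v\in\mathcal V$ and $z\in(c_u+\frac12E_u)\cap(c_v+\frac12E_v)$. Since $z\in S_v$ and $z+\frac12E_u\subset S$, we have $|\langle v,\cdot\rangle|\le4\eta$ on $E_u$. Since $S_u\subset z+(N+\frac12)E_u$, it follows that $S_u\subset S(v,\mu\eta)$, where $\mu:=4N+4$.

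Let $a\in A(u,\eta)$ and $b\in B(u,\eta)$. Then $a+b+Ru\in S_u$, so $a\in A(v,\mu\eta)$ and $b\in B(v,\mu\eta)$. Fix $a_v\in A(v,0)$ and $b_v\in B(v,0)$. Both $a+b_v+Rv$ and $a_v+b+Rv$ belong to $S(v,\mu\eta)$. By convexity, this cap lies in a translate of $\frac\mu2S_v$. Therefore $a-b\in a_v-b_v+\mu NE_v$. Now apply (3.6). □

**Lemma 3.8.** *Let $E\subset\mathbb R^N$ and $\eta>0$. Suppose that to each $a\in E$ there correspond $\xi_a\in Q$ and a unit vector $p_a\in\mathbb R^N$ such that, with $\zeta_a:=\nu(\xi_a)-a$,*

$$|\nabla p_a(\xi_a)|\le\eta,\qquad\langle p_a,\zeta_{a'}-\zeta_a\rangle\le\eta\qquad\forall a,a'\in E.$$

*Then $\mathrm{vol}(E\cap R\mathbb B)\le CR^N\eta$ for all $R\ge1$.*

*Proof.* We may assume that $\eta\le\frac12$ and $\emptyset\ne E\subset R\mathbb B$. Let $S\subset CR\mathbb B$ be the closed convex hull of the points $\zeta_a$. For $a\in E$, put $\bar p:=p_a-\langle\nabla p_a(\xi_a),\cdot\rangle$ and $u:=\bar p/|\bar p|$. Then $|\bar p-p_a|\le\eta$, so $\zeta_a\in S(u,CR\eta)$. Moreover $\xi_a$ is a critical point of $u$. By Lemma 3.6, for some $j$,

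$$a=\nu(\xi_a)-\zeta_a\in A_j(u,0)-(B_j+S)(u,CR\eta).$$

Apply Lemma 3.7 to each pair $(A_j,B_j+S)$. □

We can now prove the main theorem.

**Theorem 3.9.** *Assume* (H1) *and* (H2). *Let $b_0\in Y$, $0<\sigma\le1$ and $b:=b_0+\sigma W$. Then the following statements hold for all $\theta,\varepsilon>0$.*

(i) *For every $\delta\in(0,\sigma]$,*

$$\mathbb P\{b\text{ is }(\theta,\varepsilon)\text{-critical}\}\le CqM\,\frac{\theta+\varepsilon\delta+\Lambda\delta^k}{\sigma\delta^n}.$$

(ii) *The radius of error bounds satisfies*

$$\mathbb P\{\mathcal R(b)\le\varepsilon\}\le CqM\,\frac\varepsilon\sigma\Big(\sigma^{-n}+(\Lambda/\varepsilon)^{n/k}\Big).$$

(iii) *One has $\mathrm{Er}(F,b,\bar x)\ge\varepsilon$ at every solution $\bar x\in\mathrm{int}\,Q$, outside an event of probability at most*

$$CqM\,\frac\varepsilon\sigma\Big(\sigma^{1-n}+(\Lambda/\varepsilon)^{(n-1)/(k-1)}\Big).$$

*Proof.* Cover $Q$ by at most $(2/\delta)^n$ cubes $x_0+\delta Q\subset Q$. By (H1), every $y^*\in\mathcal I_{K^+}$ satisfies $\langle y^*,e_i\rangle\ge1$ for some $i$. Fix one cube and one index $i$. For (i), it suffices to show that (2.1) holds with $x$ in this cube and $\langle y^*,e_i\rangle\ge1$ with probability at most $C\eta$, where

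$$\eta:=M(\theta+\varepsilon\delta+\Lambda\delta^k)/\sigma.$$

Define $T:\mathbb R^N\to Y$ by

$$Ta:=a_0\frac{e_i}M+\sum_{1\le|\alpha|<k}a_\alpha\frac{\delta^{|\alpha|}}{\sigma\,\alpha!}\,\partial^\alpha F(x_0).$$

Since $\delta\le\sigma\le1$, all coefficient vectors lie in the unit ball of $\mathcal H$. By Lemma 2.2, we may replace $b$ by $b_a:=b_0+\sigma W'+\sigma Ta$, where $a\sim\mathcal N(0,N^{-1}I_N)$ is independent of $W'$. Condition on $W'$. Taylor's formula gives

$$F(x_0+\delta\xi)-b_a=z_0+\sigma T(\nu(\xi)-a)+\rho(\xi),\qquad\xi\in Q, \tag{3.7}$$

where $z_0$ depends on neither $\xi$ nor $a$, and $\|\rho(\xi)\|+\|\rho'(\xi)\|\le C\Lambda\delta^k$.

Let $E$ be the set of $a$ for which the event occurs. For $a\in E$, choose corresponding $x_a=x_0+\delta\xi_a$ and $y_a^*$. For all $a,a'\in E$,

$$\langle y_a^*,F(x_{a'})-b_{a'}\rangle\le d(F(x_{a'})-b_{a'},-K)<\theta,\qquad\langle y_a^*,F(x_a)-b_a\rangle>-\theta.$$

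Put $\zeta_a:=\nu(\xi_a)-a$. Subtracting these inequalities and using (3.7), we get

$$\sigma\langle T^*y_a^*,\zeta_{a'}-\zeta_a\rangle\le2\theta+C\Lambda\delta^k.$$

Differentiating (3.7) in $\xi$ shows that the polynomial $T^*y_a^*$ satisfies

$$\sigma|\nabla(T^*y_a^*)(\xi_a)|\le\varepsilon\delta+C\Lambda\delta^k.$$

Finally, $|T^*y_a^*|\ge\langle y_a^*,e_i\rangle/M\ge1/M$. So the hypotheses of Lemma 3.8 hold with $p_a:=T^*y_a^*/|T^*y_a^*|$ and with $C\eta$ in place of $\eta$. Consequently,

$$\mathbb P\{a\in E\}\le C\sum_{R=1}^\infty e^{-N(R-1)^2/2}R^N\eta\le C\eta.$$

Integrating over $W'$ proves (i).

For (ii), Lemma 2.3 (i) shows that $b$ is $(2\varepsilon,2\varepsilon)$-critical if $\mathcal R(b)\le\varepsilon$. Apply (i) with $\delta=\min\{\sigma,(\varepsilon/\Lambda)^{1/k}\}$. For (iii), use Lemma 2.3 (ii), and apply (i) with $\delta=\min\{\sigma,(\varepsilon/\Lambda)^{1/(k-1)}\}$ and $\theta=\varepsilon\delta$. In both cases we take $\delta=\sigma$ if $\Lambda=0$. □

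**Corollary 3.10.** *Let $Y=\mathcal H=\mathbb R^m$, let $K\neq Y$ be any closed convex cone, and assume* (H2). *For $0<\varepsilon\le1$, the critical values in any ball of radius one can be covered by*

$$C(n,k,m)\,\varepsilon^{1-m}\big(1+(\Lambda/\varepsilon)^{n/k}\big)$$

*balls of radius $\varepsilon$. In particular, $\Sigma$ has Hausdorff dimension at most $m-1+n/k$.*

*Proof.* The standard basis vectors multiplied by $\pm\sqrt m$ satisfy (H1). Apply Theorem 3.9 (ii) with $\sigma=1$ and with $b_0$ the center of the ball. By Lemma 2.3 (iii), the $\varepsilon$-neighborhood of the critical values in the ball has volume at most $C(n,k,m)\,\varepsilon(1+(\Lambda/\varepsilon)^{n/k})$. Now take a maximal $\varepsilon$-separated subset. □

**Theorem 3.11.** *Let $k>n\ge2$ and $0<\varepsilon\le\sigma\le1$. There are a Euclidean space $Y$ of dimension at most $n+2$, a polyhedral cone $K$, a map $F$ and a point $b_0$ with the following properties. For standard Gaussian $W$,* (H1) *and* (H2) *hold with $q=\Lambda=1$ and $M\le1+n/2$, and*

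$$\mathbb P\{\mathcal R(b_0+\sigma W)\le\varepsilon\}\ge c\min\Big\{1,\ \frac\varepsilon\sigma\big(\sigma^{-n}+\varepsilon^{-n/k}\big)\Big\}.$$

*Proof.* We give one example for each term. By Lemma 2.3 (iii), it suffices to bound $\mathbb P\{d(b_0+\sigma W,\Sigma)\le\varepsilon\}$ from below.

*The term $\varepsilon^{-n/k}$.* This is a finite version of a classical construction (cf. [8]). Take $Y=\mathbb R$, $K=\mathbb R_+$ and $b_0=0$. For an integer $L\ge0$, consider the numbers $\varepsilon\sum_{0\le l<L}\omega_l2^{nl}$ with $\omega_l\in\{0,1\}$. The gaps $g$ between consecutive ones fall into $L$ groups, the $l$th of which consists of $2^{L-1-l}$ gaps of length at most $\varepsilon2^{nl}$. Since $k>n$, we get $\sum g^{1/k}\le C\varepsilon^{1/k}2^L$.

Let $\varphi$ rise through each gap $g$ by a rescaled copy of a fixed smooth step, on an interval of length $C_0g^{1/k}$, and let it be constant elsewhere. We can choose $L$ with $2^L\ge c\varepsilon^{-1/k}$ so that these intervals fit into $[\frac13,\frac23]$. For large $C_0=C_0(n,k)$, the derivatives of $\varphi$ of orders $1,\dots,k$ are bounded by $2^{-n}$.

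Then $F(x):=\sum_{i=1}^n2^{i-1}\varphi(x_i)$ satisfies (H2), and $j\varepsilon\in\Sigma$ for all integers $0\le j<2^{nL}$. The probability in question is at least

$$\mathbb P\{0\le\sigma W\le2^{nL}\varepsilon\}\ge c\min\{1,\varepsilon^{1-n/k}/\sigma\}.$$

*The term $\sigma^{-n}$.* Let $\mathcal G\subset[\frac13,\frac23]^n$ be a maximal cubic grid of spacing $4\sigma\sqrt{n+1}$. Its cardinality $J$ is comparable to $\sigma^{-n}$. In $Y=\mathbb R^n\times\mathbb R\times\mathbb R$, put

$$y_z:=(z,1,\tfrac12|z|^2),\qquad K:=\{v\mid\langle y_z,v\rangle\ge0\ \ \forall z\in\mathcal G\},$$

$$F(x):=\tfrac12(x,-\tfrac12|x|^2,0),\qquad b_0:=(0,0,\tfrac12).$$

Since $1\le|y_z|\le1+n/2$, (H1) holds with $e_1=(0,1+n/2,0)$. Condition (H2) holds even with $\Lambda=0$. The inequality $F(x)\le_Kb_0+\sigma w$ reads

$$\tfrac14|x-z|^2+\sigma\langle y_z,w\rangle\ge0\qquad\forall z\in\mathcal G.$$

Suppose that $|w|\le1$ and $\langle y_z,w\rangle=0$. Since $|y_z-y_{z'}|\le\sqrt{n+1}\,|z-z'|$, the point $x=z$ is a solution. Also $F'(z)^*y_z=0$, so $b_0+\sigma w\in\Sigma$.

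Put $\lambda:=\varepsilon/\sigma$. Projecting $W$ onto $y_z^\perp$, we see that $d(b_0+\sigma W,\Sigma)\le\varepsilon$ on the event

$$E_z:=\{|W|\le1,\ |\langle y_z,W\rangle|\le\lambda\}.$$

We have $c\lambda\le\mathbb P(E_z)\le C\lambda$. The Gram determinant of $y_z$ and $y_{z'}$ is at least $|z-z'|^2$, so $\mathbb P(E_z\cap E_{z'})\le C\lambda^2/|z-z'|$. Since $n\ge2$, we have $\sum_{z\ne z'}|z-z'|^{-1}\le CJ^2$. The second moment inequality gives

$$\mathbb P\Big(\bigcup_zE_z\Big)\ge\frac{c\,(J\lambda)^2}{J\lambda+(J\lambda)^2}\ge c\min\{1,\varepsilon\sigma^{-n-1}\}.\qquad\square$$

**Remark 3.12.** Theorem 3.9 covers infinitely many constraints. Let $Y=C[0,1]$, let $K$ be the cone of nonnegative functions, and let $W$ be Brownian motion started at an independent standard Gaussian point. Then $|h|_{\mathcal H}^2=h(0)^2+\int_0^1h'(s)^2\,ds$, and (H1) holds with $q=M=1$. The second example in Theorem 3.11 shows that the factor $\sigma^{-n}$ is needed for a bound that is uniform in the cone, even for one fixed quadratic map.

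**Remark 3.13.** Theorem 1.1 and the results of [13, 23] derive stability at a given solution from a dual condition. Theorem 3.9 assumes no such condition and gives a quantitative margin at all solutions simultaneously. In return, it requires a finite dimensional domain and the smoothness in (H2), and it measures perturbations in the Lipschitz norm rather than by calmness. The constant $C(n,k)$ is not explicit, because Theorem 3.5 is proved by a compactness argument.
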